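\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Exactly optimal last iterates of the Tikhonov regularized Krasnosel'ski\u{\i}-Mann algorithm for random families of nonexpansive operators in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this article, we study the Krasnosel'ski\u{\i}-Mann algorithm with Tikhonov regularization terms when its operators are drawn from an arbitrary nonexpansive family by an arbitrary stationary process. We prove that the bound which the unregularized method satisfies only on average over the iterations holds for the regularized one in every single iteration, with the same constant. For common fixed point problems, random projections and gradient steps under interpolation, the resulting $O(1/n)$ bounds are exactly minimax optimal, for all $n$ at once, while without regularization there is no uniform rate at all. We then obtain a stochastic forward-backward algorithm with variable step sizes whose last iterate has the optimal rate $O(1/\sqrt n)$, with no logarithm and no knowledge of the number of iterations. As an application, the last iterate of the stochastic proximal point method has the rate $O(1/n)$ on nonsmooth strongly convex problems, which the subgradient method cannot attain with any sequence of step sizes.

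\section{Introduction}

Consider a family $(T_i)_{i\in I}$ of nonexpansive operators on a separable real Hilbert space $\HH$, and suppose that a common fixed point is to be computed by evaluating one operator per iteration. If $\omega_n$ denotes the index used in iteration $n$, the \textit{Krasnosel'ski\u{\i}-Mann algorithm with Tikhonov regularization terms} takes the form
\begin{equation}\label{TKM}
y_n=\beta_nx_n,\qquad x_{n+1}=y_n+\lambda_n(T_{\omega_n}y_n-y_n)\qquad\forall n\ge0 .
\end{equation}
For a single operator it was proposed in \cite{BCM}, and it is a form of Halpern's iteration \cite{CKL}, whose rate is known precisely \cite{SS,Li,Kim}. Bo\c t and Meier \cite{BM} extended it to countable families and derived a forward-backward method with variable step sizes. They proved strong convergence to the common fixed point of minimum norm, without a rate, when the differences of consecutive operators are summable along the trajectory and an asymptotic condition holds. Such hypotheses are designed for operators that change slowly.

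For a family with no such structure it is natural to sample the indices at random; see \cite{CP,MP} for convergence results without regularization. For $\beta_n=1$ and a constant $\lambda_n\in(0,1)$, a telescoping sum shows that the \textit{average} of the first $n$ squared residuals is $O(1/n)$. It says nothing about the current iterate, and this has turned out to be a hard question even for independent samples of special operators. For random projections, and for gradient steps of size $1/L$ on $L$-smooth convex functions with a common minimizer, the rate $O(1/\sqrt n)$ was shown in \cite{ASSK}. It was improved for quadratics in \cite{DD}, and near-optimal rates were recently obtained in \cite{SK}. For linear regression, the order $1/n$ was reached in \cite{Lev} by damping the steps. The stochastic fixed point methods in \cite{BrC,Ii,TCS} address a different situation, in which the samples serve as estimates of one mean operator.

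When the sampled functions have no common minimizer, the step sizes must decrease, and last-iterate bounds typically lose a logarithm \cite{SZ,HLPR}. For stochastic forward-backward and proximal point methods the bound is $O(\log n/\sqrt n)$ \cite{LZ,VFA}. The logarithm can be removed if the total number of iterations is fixed beforehand \cite{JNN,LZ,VAF}; see also the exact bounds in \cite{CR}. For the stochastic gradient method with Tikhonov terms, the rate $O(n^{-1/3})$ was proved in \cite{KWD}, where it was asked whether it can be improved, and $O(\log n/\sqrt n)$ was obtained in \cite{CF}.

In this article we show that the Tikhonov terms, which were introduced to enforce strong convergence, also close the gap between the average and the last iterate. We assume only that $(\omega_n)_{n\ge0}$ is stationary, with no independence or mixing. For $\lambda_n=\frac12$ and $\beta_n=\frac n{n+1}$, which for $n\ge1$ is the sequence used in the experiments of \cite{BM}, we will prove that
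\begin{equation}\label{headline}
\E\|y_n-T_{\omega_n}y_n\|^2\le\frac{4\|p\|^2}{n+1}\qquad\forall n\ge0
\end{equation}
for every common fixed point $p$. For no $n$ does any algorithm have a smaller worst-case bound, even if it knows the first $n$ operators completely. The estimate comes from one inequality, valid for all stationary sequences of nonexpansive operators, which turns a one-step descent estimate into a last-iterate bound without loss. It is proved by comparing the algorithm with a copy of itself started one sample later. In Section~\ref{sec3} we carry this comparison over to variable step sizes, and obtain the rate $O(1/\sqrt n)$ at every iterate of the stochastic forward-backward method. Section~\ref{sec4} treats strongly convex minimization and split feasibility problems, and shows that \eqref{headline} has no analogue for the unregularized method.

\section{A Krasnosel'ski\u{\i}-Mann-type algorithm with optimal last iterates}\label{sec2}

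Throughout, $(\omega_n)_{n\ge0}$ is a \textit{stationary} process with values in a measurable space $I$, that is, $(\omega_{n+1})_{n\ge0}$ has the same law as $(\omega_n)_{n\ge0}$. Examples are i.i.d.\ sequences, Markov chains started from an invariant law, and cyclic orders with a uniformly distributed first index. All maps on $I\times\HH$ are assumed to be measurable. We write $\operatorname P_C$ and $d_C$ for the projection onto and the distance to a nonempty closed convex set $C$. In all our schemes $\beta_0=0$, so that the starting point plays no role, and we put $x_0:=0$.

Given iterates $x_n,y_n$ computed from $\omega_0,\omega_1,\dots$, we denote by $x_n',y_n'$ the iterates which the same scheme computes from $\omega_1,\omega_2,\dots$, and we set
\[
D_{n+1}:=\E\|x_{n+1}-x_n'\|^2\qquad\forall n\ge0 .
\]
Two facts will be used repeatedly. The primed iterates have the same law as the unprimed ones, and for $n\ge1$ the steps producing $x_{n+1}$ and $x_n'$ use the same sample $\omega_n$. The next lemma explains the role of $D_{n+1}$.

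\begin{lemma}\label{lem1}
Let $y_n=\beta_nx_n$ with $\beta_n\in[0,1)$, and let $x_n,x_{n+1}$ be square integrable. Then for any $p\in\HH$
\[
\E\|y_n-p\|^2-\E\|x_{n+1}-p\|^2\le(1-\beta_n)\|p\|^2+\frac{\beta_n}{1-\beta_n}\Big(D_{n+1}-(1-\beta_n)^2\,\E\|x_n\|^2\Big).
\]
\end{lemma}

\begin{proof}
We have
\[
\|y_n-p\|^2=\beta_n\|x_n-p\|^2+(1-\beta_n)\|p\|^2-\beta_n(1-\beta_n)\|x_n\|^2
\]
and, by Young's inequality,
\[
\beta_n\|x_n'-p\|^2\le\|x_{n+1}-p\|^2+\frac{\beta_n}{1-\beta_n}\|x_{n+1}-x_n'\|^2 .
\]
It remains to take expectations and to use $\E\|x_n-p\|^2=\E\|x_n'-p\|^2$.
\end{proof}

\begin{theorem}\label{thm1}
Let $U_i:\HH\to\HH$, for $i\in I$, be operators with $\E\|U_{\omega_0}0\|^2<+\infty$. Consider the iterative scheme
\begin{equation}\label{scheme}
y_n=\frac n{n+1}\,x_n,\qquad x_{n+1}=U_{\omega_n}y_n\qquad\forall n\ge0,
\end{equation}
under one of the following conditions:\\[3pt]
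(i) every $U_i$ is nonexpansive;\\
(ii) $(\omega_n)_{n\ge0}$ is i.i.d.\ and $\E\|U_{\omega_0}x-U_{\omega_0}z\|^2\le\|x-z\|^2$ for all $x,z\in\HH$.\\[3pt]
Then for any $p\in\HH$ and any $n\ge0$
\begin{equation}\label{main}
\E\Big[\|y_n-p\|^2-\|U_{\omega_n}y_n-p\|^2\Big]\le\frac{\|p\|^2}{n+1}.
\end{equation}
\end{theorem}

\begin{proof}
Under either condition,
\[
\E\|U_{\omega_k}Y-U_{\omega_k}Z\|^2\le\E\|Y-Z\|^2
\]
whenever $Y$ and $Z$ are functions of $\omega_0,\dots,\omega_{k-1}$. Taking $Y=y_k$ and $Z=0$, we see by induction that all iterates are square integrable. Put $\beta_k:=\frac k{k+1}$ and $M_k:=\E\|x_k\|^2=\E\|x_k'\|^2$.

Let $k\ge1$. Since $x_{k+1}=U_{\omega_k}(\beta_kx_k)$ and $x_k'=U_{\omega_k}(\beta_{k-1}x_{k-1}')$, the identity
\[
\|ax-bz\|^2=ab\|x-z\|^2+(a-b)\big(a\|x\|^2-b\|z\|^2\big)
\]
yields
\[
D_{k+1}\le\E\|\beta_kx_k-\beta_{k-1}x_{k-1}'\|^2=\beta_k\beta_{k-1}D_k+(\beta_k-\beta_{k-1})(\beta_kM_k-\beta_{k-1}M_{k-1}).
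\]
Here $\beta_k\beta_{k-1}=\frac{k-1}{k+1}$ and $\beta_k-\beta_{k-1}=\frac1{k(k+1)}$. Multiplication by $k(k+1)$ therefore gives
\[
k(k+1)D_{k+1}-\beta_kM_k\le(k-1)kD_k-\beta_{k-1}M_{k-1}.
\]
The right-hand side vanishes for $k=1$. Hence $n(n+1)D_{n+1}\le\beta_nM_n$, that is,
\begin{equation}\label{shift}
D_{n+1}\le(1-\beta_n)^2M_n\qquad\forall n\ge1 .
\end{equation}
For $n\ge1$, statement \eqref{main} now follows from Lemma~\ref{lem1}. For $n=0$ it holds because $y_0=0$.
\end{proof}

\begin{remark}\label{rem1}
(i) For a single operator, \eqref{shift} is equivalent to the estimate behind the sharp rate of Halpern's iteration \cite{Li,Kim,Di}. Comparing runs which share their samples but start at different times is a classical device for iterated random contractions \cite{DF}. Theorem~\ref{thm1} combines these two ideas.

(ii) The unregularized method satisfies \eqref{main}, by telescoping, if it is started from $0$ at a time chosen uniformly in $\{0,\dots,n\}$. Averaging over starting times is known in the prediction of stationary sequences (see \cite{HJW}), but it requires either knowing $n$ or maintaining one run for each starting time. For affine operators, $y_n$ is exactly the average of these $n+1$ runs. For nonlinear operators it is not, and the theorem says that the single recursion \eqref{scheme} nevertheless obeys the same bound.

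(iii) For a given $n$, the proof only needs $(\omega_0,\dots,\omega_{n-1})$ and $(\omega_1,\dots,\omega_n)$ to have the same law. Under condition (i) it thus covers sampling without replacement from more than $n$ operators.

(iv) No other Tikhonov sequence $(\beta_n)_{n\ge1}$ guarantees \eqref{main} for all $n$. Indeed, let $n\ge1$ and $\beta_k=\frac k{k+1}$ for $k<n$. On $\HH=\mathbb R$, each of the operators $x\mapsto x+1$ and $x\mapsto\min\{x+1,n-x\}$ produces $x_n=\frac{n+1}2$. For the first one and $p=n+1$, inequality \eqref{main} says $y_n\ge\frac n2$. For the second one and $p=0$, it then says $y_n\le\frac n2$. Thus $\beta_n=\frac n{n+1}$.
\end{remark}

We first apply the theorem to the common fixed point problem. No relation between the operators is assumed, other than that a common fixed point exists.

\begin{corollary}\label{cor1}
Let $(T_i)_{i\in I}$ be nonexpansive with $S:=\bigcap_{i\in I}\Fix T_i\ne\emptyset$, and let $p:=\operatorname P_S(0)$. Consider \eqref{TKM} with $\beta_n=\frac n{n+1}$ and $\lambda_n=\lambda\in(0,1)$. Then
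\begin{equation}\label{KMrate}
\E\|y_n-T_{\omega_n}y_n\|^2\le\frac{\|p\|^2}{\lambda(1-\lambda)(n+1)}\qquad\forall n\ge0 .
\end{equation}
If, in addition, $I$ is countable and every index occurs in $(\omega_n)_{n\ge0}$ almost surely, then $\E\|x_n-p\|^2\to0$ as $n\to+\infty$.
\end{corollary}

\begin{proof}
The operators $U_i:=(1-\lambda)\Id+\lambda T_i$ are nonexpansive, fix $p$, and satisfy
\[
\|y-p\|^2-\|U_iy-p\|^2\ge\lambda(1-\lambda)\|y-T_iy\|^2\qquad\forall y\in\HH .
\]
Hence \eqref{KMrate} follows from Theorem~\ref{thm1}.

For the second statement, note that all iterates lie in the closed ball $B$ with center $p$ and radius $\|p\|$. By \eqref{KMrate}, $\rho_n:=\|y_n-T_{\omega_n}y_n\|$ tends to $0$ in probability, and so does $\|y_{n+1}-y_n\|\le\rho_n+\frac{2\|p\|}{n+2}$. Fix $i\in I$. The probability of the event $i\in\{\omega_n,\dots,\omega_{n+m}\}$ does not depend on $n$ and tends to $1$ as $m\to+\infty$. On this event
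\[
\|y_n-T_iy_n\|\le\max_{0\le k\le m}\big(\rho_{n+k}+2\|y_{n+k}-y_n\|\big).
\]
Thus $y_n-T_iy_n\to0$ in probability for every $i$.

Next, for any $\varepsilon>0$ there are a finite set $J\subseteq I$ and $\eta>0$ such that $y\in B$ and $\max_{i\in J}\|y-T_iy\|\le\eta$ imply $\langle-p,y-p\rangle\le\varepsilon$. Otherwise, weak compactness of $B$ and the demiclosedness principle (see \cite{BC}) would give a point $y\in S$ with $\langle-p,y-p\rangle\ge\varepsilon$, contradicting $p=\operatorname P_S(0)$. Consequently $\limsup_{n}\E\langle-p,y_n-p\rangle\le0$.

Finally, $y_n-p=\beta_n(x_n-p)-(1-\beta_n)p$ and $\|x_n-p\|\le\|y_{n-1}-p\|$ give
\[
(n+1)\|y_n-p\|^2\le n\|y_{n-1}-p\|^2+2\langle-p,y_n-p\rangle\qquad\forall n\ge1 .
\]
Summing and taking expectations, we get $\E\|x_{n+1}-p\|^2\le\E\|y_n-p\|^2\to0$.
\end{proof}

For i.i.d.\ indices from a countable set, with probabilities $\pi_i$, the left-hand side of \eqref{KMrate} equals $\sum_i\pi_i\E\|y_n-T_iy_n\|^2$, so all residuals are controlled at once.

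To state further consequences, we call a function $g:\HH\to\mathbb R$ \textit{$L$-smooth} if it has an $L$-Lipschitz gradient, where $L>0$. If $g$ is also convex, then (see \cite[Theorem~18.15]{BC}) we have $\langle\nabla g(y)-\nabla g(z),y-z\rangle\ge\frac1L\|\nabla g(y)-\nabla g(z)\|^2$ and, for any minimizer $p$ of $g$,
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla g(y)\|^2\le g(y)-g(p)\le\langle\nabla g(y),y-p\rangle-\frac1{2L}\|\nabla g(y)\|^2 .
\end{equation}
For a proper, convex and lower semicontinuous $f$ and $\gamma>0$, the proximal operator $\prox_{\gamma f}=(\Id+\gamma\partial f)^{-1}$ is nonexpansive.

\begin{corollary}\label{cor2}
The scheme \eqref{scheme} satisfies the following bounds for any $n\ge0$.\\[3pt]
(a) If $U_i=\operatorname P_{C_i}$ for closed convex sets $C_i$ with a common point $p$, then
\[
\E\,d_{C_{\omega_n}}^2(y_n)\le\frac{\|p\|^2}{n+1}.
\]
(b) If $U_i=\Id-\frac1L\nabla g_i$ for convex $L$-smooth functions $g_i$ with a common minimizer $p$, then
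\[
\E\big[g_{\omega_n}(y_n)-g_{\omega_n}(p)\big]\le\frac{L\|p\|^2}{2(n+1)}.
\]
(c) If $U_i=\prox_{\gamma\ell_i}$ for convex $G$-Lipschitz functions $\ell_i:\HH\to\mathbb R$, then for any $p\in\HH$
\[
\E\big[\ell_{\omega_n}(y_n)-\ell_{\omega_n}(p)\big]\le\frac{\|p\|^2}{2\gamma(n+1)}+\frac{\gamma G^2}2 .
\]
(d) Let $\HH=\HH_1\oplus\dots\oplus\HH_m$ be an orthogonal decomposition, $T$ be nonexpansive and $p\in\Fix T$. If $U_i=\Id+\frac12\operatorname P_{\HH_i}(T-\Id)$ are the block-coordinate updates (cf.\ \cite{CP}) and the indices are i.i.d.\ uniform on $\{1,\dots,m\}$, then
\[
\E\|y_n-Ty_n\|^2\le\frac{4m\|p\|^2}{n+1}.
\]
\end{corollary}

\begin{proof}
In (a)--(c) condition (i) of Theorem~\ref{thm1} holds, so it suffices to bound $\Delta_i(y):=\|y-p\|^2-\|U_iy-p\|^2$ from below. In (a), $\Delta_i(y)\ge d_{C_i}^2(y)$. In (b), by \eqref{smooth},
\[
\Delta_i(y)=\tfrac2L\langle\nabla g_i(y),y-p\rangle-\tfrac1{L^2}\|\nabla g_i(y)\|^2\ge\tfrac2L\big(g_i(y)-g_i(p)\big).
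\]
In (c), write $x=U_iy$ and $t=\|x-y\|$. As $y-x\in\gamma\partial\ell_i(x)$,
\[
\Delta_i(y)=2\langle y-x,x-p\rangle+t^2\ge2\gamma\big(\ell_i(y)-Gt-\ell_i(p)\big)+t^2\ge2\gamma\big(\ell_i(y)-\ell_i(p)\big)-\gamma^2G^2 .
\]
In (d), put $V:=\frac12(\Id+T)$. By orthogonality,
\[
\frac1m\sum_{i=1}^m\|U_iy-U_iz\|^2=\Big(1-\frac1m\Big)\|y-z\|^2+\frac1m\|Vy-Vz\|^2 .
\]
This gives condition (ii) and, for $z=p$, the bound $\frac1m\sum_i\Delta_i(y)\ge\frac1{4m}\|y-Ty\|^2$. We conclude by the independence of $\omega_n$ and $y_n$.
\end{proof}

The matching lower bound is the standard argument that a coordinate which has not been seen cannot be guessed. For $p\in\mathbb R^{n+1}$ and $i\in\mathbb Z_{n+1}$, let $C_i(p):=\{x\in\mathbb R^{n+1}:x^{(i)}=p^{(i)}\}$.

\begin{proposition}\label{prop1}
Let $n\ge0$, $R>0$, $q\in\{1,2\}$, and let $\omega_k=\omega_0+k$ with $\omega_0$ uniform on $\mathbb Z_{n+1}$. For every rule, possibly randomized, which computes a point $z$ from the indices $\omega_k$ and the sets $C_{\omega_k}(p)$ with $k<n$, there exists $p$ with $\|p\|=R$ and
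\[
\E\,d_{C_{\omega_n}(p)}^{\,q}(z)\ge\Big(\frac R{\sqrt{n+1}}\Big)^q .
\]
For i.i.d.\ uniform indices the same holds with the right-hand side divided by $e$.
\end{proposition}

\begin{proof}
Put $\rho:=R/\sqrt{n+1}$ and draw $p$ uniformly from $\{-\rho,\rho\}^{n+1}$, independently of the indices. Conditionally on indices with $\omega_n\notin\{\omega_0,\dots,\omega_{n-1}\}$, the coordinate $p^{(\omega_n)}$ is independent of $z$. Since $\frac12(|t-\rho|^q+|t+\rho|^q)\ge\rho^q$ for all $t\in\mathbb R$, the conditional expectation of $|z^{(\omega_n)}-p^{(\omega_n)}|^q$ is at least $\rho^q$. Such indices occur with probability $1$ in the cyclic case, and with probability $(1-\frac1{n+1})^n\ge\frac1e$ in the i.i.d.\ case. So the bound holds on average over $p$, and hence for some $p$.
\end{proof}

\begin{remark}\label{rem2}
Apply Proposition~\ref{prop1} to the sets $C_i=C_i(p)$, the reflections $T_i=2\operatorname P_{C_i}-\Id$, and the functions $g_i=\frac L2d_{C_i}^2$ and $\ell_i=Gd_{C_i}$. It follows that, over all stationary sequences and all problems with $\|p\|\le R$ in spaces of dimension at least $n+1$, the bounds in \eqref{headline} and in Corollary~\ref{cor2}(a),~(b) are \textit{exactly} the minimax values. The algorithm attains them for all $n$ simultaneously and without knowing $R$. The bound in (c) is also exact, and equal to $GR/\sqrt{n+1}$, for the step size $\gamma=R/(G\sqrt{n+1})$. If only i.i.d.\ sequences are admitted, these four bounds are optimal up to the factor $e$.
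\end{remark}

\section{A forward-backward algorithm with variable step sizes and optimal last iterates}\label{sec3}

The best step size in Corollary~\ref{cor2}(c) depends on $n$. To obtain the optimal order at all iterates of one run, we now let the step sizes vary. We consider objectives
\[
F_i:=h+\ell_i+g_i\qquad\forall i\in I,
\]
where $h:\HH\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $\ell_i:\HH\to\mathbb R$ is convex and $G$-Lipschitz with $G\ge0$, and $g_i$ is convex and $L$-smooth. We assume that there are $p\in\HH$, $v\in\partial h(p)$ and a measurable selection $w_i\in\partial\ell_i(p)$ such that $\xi_n:=v+w_{\omega_n}+\nabla g_{\omega_n}(p)$ satisfies
\begin{equation}\label{opt}
\sigma^2:=\E\|\xi_0\|^2<+\infty,\qquad\E[\xi_n\mid\omega_0,\dots,\omega_{n-1}]=0\quad\forall n\ge0 .
\end{equation}
The main case is that of i.i.d.\ samples and the problem
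\begin{equation}\label{problem}
\min_{x\in\HH}F(x),\qquad F(x):=h(x)+\E\ell_{\omega_0}(x)+\E g_{\omega_0}(x),
\end{equation}
the expectations being finite. Then \eqref{opt} holds at every minimizer $p$ with $\E\|\nabla g_{\omega_0}(p)\|^2<+\infty$. This follows from $0\in\partial F(p)$, the sum rule, and the fact that every subgradient of $\E\ell_{\omega_0}$ at $p$ is the expectation of a measurable selection of $\partial\ell_{\omega_0}(p)$ (\cite[Theorem~2.7.2]{Cl}).

The difficulty is that the two runs compared in Section~\ref{sec2} now process the same sample with different step sizes. If the step sizes are of order $n^{-1/2}$, estimating this discrepancy in norm gives a distance of order $n^{-1/2}$ between the runs, whereas $n^{-1}$ is needed. Part (b) of the next lemma instead bounds its first order effect by a difference of function values, which will telescope.

\begin{lemma}\label{lem2}
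Let $f$ be proper, convex and lower semicontinuous and $g$ be convex and $L$-smooth, with $f,g\ge0$ and $f(p)=g(p)=0$. Let $\xi,y,y'\in\HH$, $0<\gamma\le\frac1{4L}$ and $\gamma'=\gamma+\varepsilon$ with $\varepsilon\ge0$. Set
\begin{align*}
x&:=\prox_{\gamma f}\big(y-\gamma\nabla g(y)-\gamma\xi\big),&\varphi&:=f(x)+g(y),\\
x'&:=\prox_{\gamma'f}\big(y'-\gamma'\nabla g(y')-\gamma'\xi\big),&\varphi'&:=f(x')+g(y').
\end{align*}
Then\\[3pt]
(a) $2\gamma\varphi+\frac12\|x-y\|^2\le\|y-p\|^2-\|x-p\|^2-2\gamma\langle\xi,y-p\rangle+4\gamma^2\|\xi\|^2$;\\[3pt]
(b) $\|x-x'\|^2-2\varepsilon\varphi\le\|y-y'\|^2-2\varepsilon(1-4L\varepsilon)\varphi'+2\varepsilon\langle\xi,y-y'\rangle+4\varepsilon^2\|\xi\|^2$.
\end{lemma}

\begin{proof}
Write $x=y-\gamma(a+b+\xi)$ with $a\in\partial f(x)$ and $b=\nabla g(y)$, and likewise $x'=y'-\gamma'(a'+b'+\xi)$.

(a) The points $x+\gamma a$ and $y-\gamma(b+\xi)$ coincide. Expanding their squared distances to $p$ gives
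\[
\|y-p\|^2-\|x-p\|^2=2\gamma\langle a,x-p\rangle+2\gamma\langle b+\xi,y-p\rangle+\gamma^2\big(\|a\|^2-\|b+\xi\|^2\big).
\]
We have $\langle a,x-p\rangle\ge f(x)$ and, by \eqref{smooth}, $\langle b,y-p\rangle\ge g(y)+2\gamma\|b\|^2$. Moreover,
\[
\gamma^2\big(\|a\|^2-\|b+\xi\|^2\big)\ge\tfrac12\|x-y\|^2-2\gamma^2\|b+\xi\|^2\ge\tfrac12\|x-y\|^2-4\gamma^2\|b\|^2-4\gamma^2\|\xi\|^2 .
\]
Together these estimates prove (a).

(b) Let $u:=(x-x')-(y-y')=-\gamma(a-a'+b-b')+\varepsilon(a'+b'+\xi)$, so that
\begin{equation}\label{expand}
\|x-x'\|^2-\|y-y'\|^2=2\langle u,x-x'\rangle-\|u\|^2 .
\end{equation}
By the monotonicity of $\partial f$ and the cocoercivity of $\nabla g$,
\[
-2\gamma\langle a-a'+b-b',x-x'\rangle\le-\tfrac{2\gamma}L\|b-b'\|^2-2\gamma\langle b-b',u\rangle\le\tfrac{\gamma L}2\|u\|^2\le\tfrac12\|u\|^2 .
\]
By convexity, $\langle a',x-x'\rangle+\langle b',y-y'\rangle\le\varphi-\varphi'$, and therefore
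\begin{align*}
2\varepsilon\langle a'+b'+\xi,x-x'\rangle&\le2\varepsilon(\varphi-\varphi')+2\varepsilon\langle\xi,y-y'\rangle+2\varepsilon\langle b'+\xi,u\rangle\\
&\le2\varepsilon(\varphi-\varphi')+2\varepsilon\langle\xi,y-y'\rangle+2\varepsilon^2\|b'+\xi\|^2+\tfrac12\|u\|^2 .
\end{align*}
We insert the last two estimates in \eqref{expand} and use $\|b'+\xi\|^2\le4L\varphi'+2\|\xi\|^2$, which follows from \eqref{smooth}.
\end{proof}

\begin{theorem}\label{thm2}
Assume \eqref{opt}. Consider the iterative scheme
\begin{equation}\label{FB}
y_n=\beta_nx_n,\qquad x_{n+1}=\prox_{\gamma_n(h+\ell_{\omega_n})}\big(y_n-\gamma_n\nabla g_{\omega_n}(y_n)\big)\qquad\forall n\ge0,
\end{equation}
with parameters satisfying the conditions:\\[3pt]
(i) $\beta_n=\frac n{n+4}$;\\
(ii) $\gamma_n=\gamma(n+\nu)^{-s}$, where $\gamma>0$, $\nu\ge4$, $0\le s\le1$ and $\gamma_0\le\frac1{4L}$.\\[3pt]
Then for any $n\ge1$
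\begin{equation}\label{FBrate}
\E\big[F_{\omega_n}(x_n)-F_{\omega_n}(p)\big]\le40\Big(\frac{\|p\|^2}{(n+4)\gamma_n}+\gamma_n\sigma^2\Big)+10\gamma_nG^2 .
\end{equation}
For i.i.d.\ samples, the left-hand side equals $\E F(x_n)-\min F$.
\end{theorem}

\begin{proof}
Let $\tilde h$, $\tilde\ell_n$, $\tilde g_n$ be obtained from $h$, $\ell_{\omega_n}$, $g_{\omega_n}$ by subtracting their supporting affine functions at $p$ with slopes $v$, $w_{\omega_n}$, $\nabla g_{\omega_n}(p)$, respectively. These functions are nonnegative and vanish at $p$, and
\[
x_{n+1}=\prox_{\gamma_n(\tilde h+\tilde\ell_n)}\big(y_n-\gamma_n\nabla\tilde g_n(y_n)-\gamma_n\xi_n\big).
\]
We define $\gamma_{-1}$ by the formula in (ii) and set for $n\ge0$
\begin{align*}
\Phi_n&:=\E\big[\tilde h(x_{n+1})+\tilde\ell_n(x_{n+1})+\tilde g_n(y_n)\big],&\varepsilon_n&:=\gamma_{n-1}-\gamma_n,\\
K_n&:=\|p\|^2+(n+4)\gamma_n^2\sigma^2,&r_n&:=\frac{K_n}{(n+4)\gamma_n}.
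\end{align*}
From (ii) we have $1\le\gamma_{n-1}/\gamma_n\le\frac{n+4}{n+3}$ and $\varepsilon_n=s\gamma\int_{n-1}^n(t+\nu)^{-s-1}dt$. Hence for $n\ge1$
\begin{equation}\label{steps}
\Big(\frac{n+2}{n+3}\Big)^2\varepsilon_{n-1}\le\varepsilon_n\le\frac{\gamma_n}{n+3},\qquad K_{n-1}\le\frac{n+4}{n+3}K_n,\qquad r_{n-1}\le\frac{n+4}{n+3}r_n .
\end{equation}

First, we bound the iterates. By Lemma~\ref{lem2}(a) and induction they are square integrable and $\Phi_n$ is finite. Since $y_n$ is a function of $\omega_0,\dots,\omega_{n-1}$, assumption \eqref{opt} gives
\begin{equation}\label{descent}
2\gamma_n\Phi_n+\tfrac12\E\|x_{n+1}-y_n\|^2\le\E\|y_n-p\|^2-\E\|x_{n+1}-p\|^2+4\gamma_n^2\sigma^2 .
\end{equation}
As $\|y_n-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|p\|^2$, it follows that
\[
\E\|x_{n+1}-p\|^2\le\frac n{n+4}\E\|x_n-p\|^2+\frac4{n+4}K_n .
\]
By \eqref{steps} and $\frac43\cdot\frac n{n+3}+\frac4{n+4}\le\frac43$, induction yields $\E\|x_{n+1}-p\|^2\le\frac43K_n$ for all $n\ge0$. Thus
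\begin{equation}\label{moment}
\E\|x_n-p\|^2\le\tfrac53K_n,\qquad\E\|x_n\|^2\le6K_n\qquad\forall n\ge1 .
\end{equation}

Next, we prove that $W_n:=D_{n+1}-2\varepsilon_n\Phi_n$ satisfies
\begin{equation}\label{W}
W_n\le\frac{29K_n}{(n+4)^2}\qquad\forall n\ge1 .
\end{equation}
Fix $n\ge1$ and put $\theta:=\frac1{n+3}$, so that $\beta_{n-1}=1-4\theta$. The steps from $y_n$ to $x_{n+1}$ and from $y_{n-1}'$ to $x_n'$ both use the sample $\omega_n$, with step sizes $\gamma_n$ and $\gamma_n+\varepsilon_n$. We apply Lemma~\ref{lem2}(b) to them. Here $\E\varphi=\Phi_n$, and $\E\varphi'=\Phi_{n-1}$ because $(\omega_n,y_{n-1}',x_n')$ has the same law as $(\omega_{n-1},y_{n-1},x_n)$. Also $\E\langle\xi_n,y_n-y_{n-1}'\rangle=0$ by \eqref{opt}. We obtain
\begin{equation}\label{Wrec}
W_n\le\E\|y_n-y_{n-1}'\|^2-2\varepsilon_n(1-4L\varepsilon_n)\Phi_{n-1}+4\varepsilon_n^2\sigma^2 .
\end{equation}
For the first term we write
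\[
y_n-y_{n-1}'=(1-4\theta)(x_n-x_{n-1}')+4\theta\,\frac{x_n}{n+4},
\]
and deduce from the convexity of $\|\cdot\|^2$ and \eqref{moment} that
\[
\E\|y_n-y_{n-1}'\|^2\le(1-4\theta)D_n+\frac{24\theta K_n}{(n+4)^2}.
\]
For the other two terms, \eqref{steps} and $4L\gamma_n\le1$ give
\[
\varepsilon_n(1-4L\varepsilon_n)\ge(1-\theta)^3\varepsilon_{n-1}\ge(1-4\theta)\varepsilon_{n-1},\qquad
4\varepsilon_n^2\sigma^2\le\frac{4\theta^2K_n}{n+4}\le\frac{5\theta K_n}{(n+4)^2}.
\]
Since $\Phi_{n-1}\ge0$, inequality \eqref{Wrec} implies
\[
W_n\le(1-4\theta)W_{n-1}+\theta\,\frac{29K_n}{(n+4)^2}.
\]
For $n=1$ the first term vanishes and \eqref{W} holds. For $n\ge2$, the induction hypothesis and \eqref{steps} give $W_{n-1}\le(1+\theta)^3\frac{29K_n}{(n+4)^2}$. As $(1-4\theta)(1+\theta)^3\le1-\theta$, this proves \eqref{W}.

We can now estimate $\Phi_n$. By Lemma~\ref{lem1}, \eqref{W} and $n\varepsilon_n\le\gamma_n$, we have for any $n\ge0$
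\[
\E\|y_n-p\|^2-\E\|x_{n+1}-p\|^2\le\frac{4\|p\|^2}{n+4}+\frac n4\big(W_n+2\varepsilon_n\Phi_n\big)\le\frac{4\|p\|^2}{n+4}+\frac{29}4\gamma_nr_n+\frac12\gamma_n\Phi_n .
\]
Combining this with \eqref{descent} and $\frac{4\|p\|^2}{n+4}+4\gamma_n^2\sigma^2=4\gamma_nr_n$, we arrive at
\begin{equation}\label{Phi}
3\gamma_n\Phi_n+\E\|x_{n+1}-y_n\|^2\le\tfrac{45}2\gamma_nr_n\qquad\forall n\ge0 .
\end{equation}

It remains to evaluate the three functions at the same point $x_n$, for $n\ge1$. The function $\tilde\ell_n$ is $2G$-Lipschitz, and smoothness together with \eqref{smooth} gives
\[
\tilde g_n(x_n)\le\tilde g_n(y_n)+\tfrac1{2L}\|\nabla\tilde g_n(y_n)\|^2+L\|x_n-y_n\|^2\le2\tilde g_n(y_n)+L\|x_n-y_n\|^2 .
\]
Using \eqref{opt} and $\E\tilde h(x_n)\le\Phi_{n-1}$, we get
\begin{align*}
\E\big[F_{\omega_n}(x_n)-F_{\omega_n}(p)\big]&=\E\big[\tilde h(x_n)+\tilde\ell_n(x_n)+\tilde g_n(x_n)\big]\\
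&\le\Phi_{n-1}+2\Phi_n+L\,\E\|x_n-y_n\|^2+2G\,\E\|x_{n+1}-x_n\| .
\end{align*}
By \eqref{Phi} and \eqref{steps}, the first two terms sum to at most $25r_n$. By \eqref{moment},
\[
\E\|x_n-y_n\|^2\le\frac{96K_n}{(n+4)^2}\le20\gamma_nr_n,
\]
so the third term is at most $5r_n$. The last display and \eqref{Phi} also give $\E\|x_{n+1}-x_n\|\le10\sqrt{\gamma_nr_n}$, so the fourth term is at most $10r_n+10\gamma_nG^2$. This proves \eqref{FBrate}. For i.i.d.\ samples, $x_n$ is independent of $\omega_n$ and \eqref{opt} implies that $p$ minimizes $F$, which gives the final statement.
\end{proof}

Every admissible choice with $s=\frac12$ thus gives the rate $O(1/\sqrt n)$. The constants can be balanced as follows.

\begin{corollary}\label{cor3}
Consider problem \eqref{problem} with i.i.d.\ samples satisfying \eqref{opt}. Let $R,\tau>0$ be such that $\|p\|\le R$ and $\sigma^2+G^2\le\tau^2$. Then the scheme of Theorem~\ref{thm2} with $s=\frac12$, $\gamma=R/\tau$ and $\nu=\max\{4,16L^2\gamma^2\}$ satisfies
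\[
\E F(x_n)-\min F\le\frac{160LR^2}{n+4}+\frac{80\tau R}{\sqrt{n+4}}\qquad\forall n\ge1 .
\]
\end{corollary}

\begin{proof}
We have $\gamma_0\le\frac1{4L}$ and $\frac{\sqrt{n+4}}\gamma\le\frac1{\gamma_n}\le4L+\frac{\sqrt{n+4}}\gamma$. The claim follows from \eqref{FBrate}.
\end{proof}

\begin{remark}
(i) Both terms in Corollary~\ref{cor3} are optimal up to numerical constants for methods which use $n$ samples. For the first this follows from Remark~\ref{rem2}, and for the second it is the classical statistical lower bound (see \cite{NY}).

(ii) The scheme \eqref{FB} is the proximal-gradient method of \cite[Remark~2(i)]{BM} with $\lambda_n=1$, applied to sampled functions. It is a proximal stochastic gradient method with weight decay if $\ell_i=0$, and a regularized stochastic proximal point method if $g_i=0$. In the latter case any $L>0$ is admissible, so there is no restriction on $\gamma_0$.

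(iii) Corollary~\ref{cor3} settles the question of \cite{KWD} on the best rate of the Tikhonov regularized stochastic gradient method when the sampled functions are themselves convex and smooth, as is assumed in \cite{ASSK}. This property is what keeps the two runs together. We make no claim for the more general noise models of \cite{KWD,CF,LZ,CR}.
\end{remark}

\section{Applications}\label{sec4}

\subsection{A strongly convex minimization problem}

Let the samples be i.i.d., let $h$ and $\ell_i$ be as in Section~\ref{sec3}, and let $\mu>0$. We consider the problem
\[
\min_{x\in\HH}\Psi(x),\qquad\Psi(x):=h(x)+\E\ell_{\omega_0}(x)+\frac\mu2\|x\|^2,
\]
of which the support vector machine is the standard example. The optimal error after $n$ samples is of order $G^2/(\mu n)$. The last iterate of the subgradient method with the usual step sizes only has the order $\log n/n$ \cite{SZ,HLPR}, and it was recently proved that no infinite sequence of step sizes improves on this in all dimensions \cite{Any}. The logarithm disappears if the subgradient step is replaced by a proximal step.

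\begin{corollary}\label{cor4}
The stochastic proximal point method
\begin{equation}\label{SPP}
x_{n+1}=\operatorname*{argmin}_{x\in\HH}\Big\{h(x)+\ell_{\omega_n}(x)+\frac\mu2\|x\|^2+\frac{\mu n}8\|x-x_n\|^2\Big\}\qquad\forall n\ge0,
\end{equation}
whose step sizes are $\frac4{\mu n}$ for $n\ge1$, satisfies
\[
\E\Psi(x_n)-\min\Psi\le\frac{216\,G^2}{\mu(n+4)}\qquad\forall n\ge1 .
\]
\end{corollary}

\begin{proof}
A translation of the variable changes $\frac\mu2\|x\|^2$ by an affine function, which can be absorbed in $h$, and $x_1$ does not depend on $x_0$. We may therefore assume that the minimizer of $\Psi$ is $p=0$. The gradient of the quadratic term vanishes there, so $0$ also minimizes $F=h+\E\ell_{\omega_0}$. Thus \eqref{opt} holds with $g_i=0$ and $\sigma^2=\E\|w_{\omega_0}-\E w_{\omega_0}\|^2\le G^2$.

Completing the square shows that \eqref{SPP} is the scheme \eqref{FB} with $\beta_n=\frac n{n+4}$ and $\gamma_n=\frac4{\mu(n+4)}$. Theorem~\ref{thm2} with $s=1$ and $\nu=4$ gives $\E F(x_n)-F(0)\le50\gamma_nG^2$. By \eqref{moment},
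\[
\frac\mu2\E\|x_n\|^2\le\frac56\mu(n+4)\gamma_n^2G^2\le4\gamma_nG^2 .
\]
The sum of the two bounds is the asserted one.
\end{proof}

\subsection{A split feasibility problem}

For $i\in I$, let $A_i:\HH\to\mathcal G$ be a linear operator into a real Hilbert space with $\|A_i\|\le1$, and let $C_i\subseteq\HH$ and $Q_i\subseteq\mathcal G$ be closed convex sets. We look for a point $x$ with
\[
x\in C_i\quad\text{and}\quad A_ix\in Q_i\qquad\forall i\in I,
\]
and assume that a solution $p$ exists. The case of a single index is the problem treated in \cite[Section~4.2]{BM}. The function $g_i:=\frac12d_{Q_i}^2\circ A_i$ is convex and $1$-smooth, so $U_i:=\operatorname P_{C_i}\circ(\Id-\nabla g_i)$ is nonexpansive. For $z:=y-\nabla g_i(y)$, the proof of Corollary~\ref{cor2} and \eqref{smooth} give
\[
\|y-p\|^2-\|U_iy-p\|^2\ge2g_i(y)+d_{C_i}^2(z),\qquad d_{C_i}^2(y)\le2d_{C_i}^2(z)+4g_i(y).
\]
By Theorem~\ref{thm1}, the scheme \eqref{scheme} satisfies, for every stationary order of the constraints,
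\[
\E\Big[\tfrac12d_{C_{\omega_n}}^2(y_n)+\tfrac12d_{Q_{\omega_n}}^2(A_{\omega_n}y_n)\Big]\le\frac{3\|p\|^2}{2(n+1)}\qquad\forall n\ge0 .
\]
The expression in brackets is the quantity used as stopping criterion in \cite{BM}. The bound does not depend on the number of constraints.

Without the Tikhonov terms there is no such bound, even when $A_i=0$, $Q_i=\mathcal G$ and the sets $C_i$ are affine. Fix $n\ge1$, let $\HH=\mathbb R\times\mathbb R^{\mathbb Z_{n+1}}$, and consider
\[
C_i:=\big\{(t,u)\in\HH:\ t+u^{(i)}=1,\ u^{(i+1)}=0\big\}\qquad\forall i\in\mathbb Z_{n+1}.
\]
These sets contain the unit vector $p=(1,0)$. Let $\omega_k=j+k$ with $j$ uniform on $\mathbb Z_{n+1}$, and run $x_{k+1}=\operatorname P_{C_{\omega_k}}x_k$ from $x_0=0$. The first projection sets $u^{(j)}=\frac12$. The next $n-1$ projections leave this coordinate unchanged, while the set $C_{\omega_n}$ requires $u^{(j)}=0$. Hence
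\[
\E\,d_{C_{\omega_n}}^2(x_n)\ge\frac14,
\]
so the worst case of the unregularized method does not tend to zero with $n$. For the same sets in the same order, multiplying the $k$-th iterate by $\frac k{k+1}$ before each projection gives $\E\,d_{C_{\omega_n}}^2(y_n)\le\frac1{n+1}$, by Corollary~\ref{cor2}(a).

\begin{thebibliography}{99}\small

\bibitem{ASSK} A. Attia, M. Schliserman, U. Sherman, T. Koren, \textit{Fast last-iterate convergence of SGD in the smooth interpolation regime}, arXiv:2507.11274, 2025.

\bibitem{BC} H.H. Bauschke, P.L. Combettes, \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCM} R.I. Bo\c t, E.R. Csetnek, D. Meier, \textit{Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces}, Optim. Methods Softw. 34, 2019.

\bibitem{BM} R.I. Bo\c t, D. Meier, \textit{A strongly convergent Krasnosel'ski\u{\i}-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces}, arXiv:1911.11656, 2019.

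\bibitem{BrC} M. Bravo, J.P. Contreras, \textit{Stochastic Halpern iteration in normed spaces and applications to reinforcement learning}, arXiv:2403.12338, 2024.

\bibitem{CKL} H. Cheval, U. Kohlenbach, L. Leu\c stean, \textit{On modified Halpern and Tikhonov-Mann iterations}, J. Optim. Theory Appl. 197, 2023.

\bibitem{Cl} F.H. Clarke, \textit{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{CF} V. Colao, K.R. Foglia, \textit{On the convergence of HalpernSGD}, arXiv:2601.18906, 2026.

\bibitem{CP} P.L. Combettes, J.-C. Pesquet, \textit{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim. 25, 2015.

\bibitem{CR} L. Condat, P. Richt\'arik, \textit{Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent}, arXiv:2611.32428, 2026.

\bibitem{DD} M. Derezi\'nski, X. Dong, \textit{Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size}, arXiv:2604.09909, 2026.

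\bibitem{DF} P. Diaconis, D. Freedman, \textit{Iterated random functions}, SIAM Rev. 41, 1999.

\bibitem{Di} J. Diakonikolas, \textit{Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities}, COLT, 2020.

\bibitem{HJW} Y. Han, S. Jana, Y. Wu, \textit{Optimal prediction of Markov chains with and without spectral gap}, NeurIPS, 2021.

\bibitem{HLPR} N.J.A. Harvey, C. Liaw, Y. Plan, S. Randhawa, \textit{Tight analyses for non-smooth stochastic gradient descent}, COLT, 2019.

\bibitem{Ii} H. Iiduka, \textit{Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems}, arXiv:2604.21443, 2026.

\bibitem{JNN} P. Jain, D. Nagaraj, P. Netrapalli, \textit{Making the last iterate of SGD information theoretically optimal}, COLT, 2019.

\bibitem{KWD} S. Kassing, S. Weissmann, L. D\"oring, \textit{Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization}, arXiv:2505.11434, 2025.

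\bibitem{Kim} D. Kim, \textit{Accelerated proximal point method for maximally monotone operators}, Math. Program. 190, 2021.

\bibitem{Lev} R. Levinstein et al., \textit{Optimal rates in continual linear regression via increasing regularization}, 2025.

\bibitem{Li} F. Lieder, \textit{On the convergence rate of the Halpern-iteration}, Optim. Lett. 15, 2021.

\bibitem{LZ} Z. Liu, Z. Zhou, \textit{Revisiting the last-iterate convergence of stochastic gradient methods}, ICLR, 2024.

\bibitem{MP} E. Matias, M. Pent\'on Machado, \textit{Random iterations of paracontraction maps and applications to feasibility problems}, arXiv:2008.04831, 2020.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Any} \textit{Optimal last-iterate rates for strongly convex stochastic gradient descent}, preprint, arXiv:2612.41420.

\bibitem{SS} S. Sabach, S. Shtern, \textit{A first order method for solving convex bilevel optimization problems}, SIAM J. Optim. 27, 2017.

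\bibitem{SK} M. Schliserman, T. Koren, \textit{Near-optimal last-iterate convergence of SGD in the smooth interpolation regime}, arXiv:2610.25469, 2026.

\bibitem{SZ} O. Shamir, T. Zhang, \textit{Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes}, ICML, 2013.

\bibitem{TCS} R. Tamizholi, S. Chandak, R. Singh, \textit{Optimal last-iterate bounds for nonexpansive stochastic approximation}, arXiv:2611.13846, 2026.

\bibitem{VAF} K.K.T. Vaidyan, A. Alacaoglu, M.P. Friedlander, \textit{Last-iterate convergence of stochastic gradient methods for unbounded problems}, arXiv:2611.07334, 2026.

\bibitem{VFA} K.K.T. Vaidyan, M.P. Friedlander, A. Alacaoglu, \textit{Convergence rate of the last iterate of stochastic proximal algorithms}, arXiv:2602.05489, 2026.

\end{thebibliography}

\end{document}
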